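# Tight Bounds for Max k-Cut on Hypergraphs with Many Parts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Samei and Solis-Oba proved that local search has approximation ratio $1-\frac1k$ for max $k$-cut on hypergraphs, with or without terminals, and ratio $1-\frac{|V_{max}|}{|V|}$ when the sizes of the parts are constrained. We ask when these losses can be reduced by a constant factor if $k$ is part of the input. For max $k$-cut on $n$ nodes we give a randomized algorithm with expected ratio $1-\frac{1/2+\varepsilon}{k}$ and running time $n^{O(n/(\varepsilon k))}$, which is polynomial when $k=\Omega(n)$. Both the constant and the exponent are optimal. Any constant below $\frac12$ is NP-hard to achieve for some fixed value of $n/k$, and under Gap-ETH no constant below $1$ can be achieved in time $f(n/k)\,n^{o(n/k)}$. With terminals, any constant below $1$ is NP-hard to achieve, even when almost all nodes are terminals. For parts of prescribed size at most $s$, both lower bounds for max $k$-cut still hold, and we obtain expected ratio $1-\frac{15s}{16n}$ in time $n^{O(s)}$.

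## 1 INTRODUCTION

Let $H=(V,E)$ be a hypergraph with $n$ nodes and non-negative hyperedge weights $w(e)$. A partition of $V$ *cuts* a hyperedge if the hyperedge has nodes in two different parts. Given an integer $2\le k\le n$, we look for a partition into $k$ non-empty parts that cuts the largest possible weight. Samei and Solis-Oba (2018) study five versions of this problem.

- Max $k$-cut: every partition is allowed.
- Max multiway cut: $k$ given terminals must lie in different parts.
- Max Steiner $k$-cut: every part must meet a given set of at least $k$ terminals.
- Capacitated max $k$-cut: part $i$ may have at most $s_i$ nodes.
- Max $k$-cut with given sizes of parts: part $i$ must have exactly $s_i$ nodes.

Their local search algorithm has ratio $1-\frac1k$ for the first three problems. For the last two its ratio is $1-\frac{|V_{max}|}{n}$, where $V_{max}$ is the largest part returned.

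Put $s=n/k$ for the first three problems and $s=\max_i s_i$ for the last two. We say that an algorithm has *loss factor* $\lambda$ if its expected approximation ratio is at least $1-\lambda s/n$. Local search thus has loss factor $1$ for all five problems. We study when a smaller constant is possible, and prove the following. Running times omit a factor polynomial in the input length.

1. For max $k$-cut, loss factor $\frac12+\varepsilon$ can be achieved in expected time $n^{O(s/\varepsilon)}$ (Theorem 1).
2. For every $\lambda<\frac12$ there is a constant $s$ for which loss factor $\lambda$ is NP-hard to achieve for max $k$-cut (Theorem 2).
3. For every $\lambda<1$, loss factor $\lambda$ for max $k$-cut is NP-hard to achieve when $k=\Theta(n^\gamma)$, for any fixed $0<\gamma<1$. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), it cannot be achieved in time $f(s)n^{o(s)}$ (Theorem 3).
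4. For max multiway cut and max Steiner $k$-cut, every loss factor $\lambda<1$ is NP-hard to achieve, even when $k\ge n-n^\gamma$ (Theorem 4).
5. Items 2 and 3 also hold for the two problems with size constraints. For these, loss factor $\frac{15}{16}$ can be achieved in time $n^{O(s)}$ (Theorem 5).

So with linearly many parts the loss of local search for max $k$-cut can essentially be halved, and no more, while with terminals it cannot be reduced by any constant factor. All lower bounds hold on graphs in which every edge can be cut. Under size constraints we do not determine the best constant.

**Related Work:** On graphs, Frieze and Jerrum (1997) obtained ratio $1-\frac1k+(2+o(1))\frac{\ln k}{k^2}$ for max $k$-cut, and Andersson (1999) obtained $1-\frac1k+\Theta(k^{-3})$ for equal parts. A random partition into equal parts has ratio $1-\frac{s-1}{n-1}$. All these loss factors tend to $1$ as $k$ and $s$ grow. We know of no earlier polynomial time algorithm whose loss factor stays bounded away from $1$ for all constant $s$. Partitions into small parts have also been studied with the different goal of maximizing the weight inside the parts (Feo and Khellaf, 1990; Levinger et al., 2024).

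For fixed $k$, Kann et al. (1997) proved that loss factors below $\frac1{34}$ are NP-hard to achieve. Guruswami and Sinop (2013) and Austrin et al. (2014) raised this bound to about $\frac1{17}$, even on $k$-colourable graphs, and Ni (2026) improved it for $k\le20$. Khot et al. (2007) showed that the ratio of Frieze and Jerrum is asymptotically optimal under the Unique Games Conjecture, a proof of which has been announced (OpenAI, 2026). We claim no improvement on their bound for fixed $k$. Our results concern polynomially and linearly many parts, and they do not use unique games.

Several of our tools are borrowed. The repeated sampling in Section 2 follows Kleinberg and Tardos (2002); what we add is the rule that sends the samples to parts, and its analysis. Section 3 builds on the set system of Feige (1998), whose coverage at all scales was used by Feige et al. (2004). Section 4 covers a graph by translates of one independent set, as Lund and Yannakakis (1994) and Khanna et al. (2000) do, and it uses heavy cliques on copies of a node, as Kann et al. (1997) do. Section 6 samples one configuration per part, as in Fleischer et al. (2011).

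## 2 THE ROUNDING ALGORITHM

Fix $0<\varepsilon\le1$, and let $K=k+\lfloor\varepsilon k/2\rfloor$ and $L=\lceil 2n/(\varepsilon k)\rceil$. A set *splits* a hyperedge if it contains some but not all of its nodes.

We use a variable $x_C\ge0$ for each $C\subseteq V$ with $|C|\le L$, including the empty set, and a variable $\xi_e\ge0$ for each hyperedge. Write

$$z_e=\sum_{C\supseteq e}x_C,\qquad y_e=\sum_{C\text{ splits }e}x_C .$$

Our linear program maximizes $\sum_e w(e)\xi_e$ subject to

$$\sum_C x_C=K,\qquad \sum_{C\ni v}x_C=1\quad(v\in V),\tag{1}$$

$$\xi_e\le 1-z_e,\qquad \xi_e\le y_e/2\quad(e\in E).\tag{2}$$

The parts of an optimum solution can be broken into at most $k+\lfloor n/L\rfloor\le K$ pieces of size at most $L$. Give each piece value $1$, and give the rest of the total $K$ to the empty set. Every hyperedge cut by the optimum then has $z_e=0$ and $y_e\ge2$. Hence the value of the program is at least the optimum cut weight.

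**Algorithm** Round$(H,w,k,\varepsilon)$

**Input:** Hypergraph $H$, weights $w$, integer $k$, accuracy $\varepsilon$.

**Output:** A partition of $V$ into $k$ non-empty parts.

1. Solve the linear program. Create $K$ empty bins, each with *room* $1/K$. Let $q=1-1/K$.
2. For $j=1,2,\dots$, until all nodes are placed:
   - Let $b(j)$ be the first bin with the most room. Reduce its room by $p_j=q^{j-1}/K$.
   - Independently draw a set $C_j$, where $C$ has probability $x_C/K$. Put all unplaced nodes of $C_j$ in bin $b(j)$.
3. Choose $K-k$ disjoint pairs of bins uniformly at random, and merge each pair.
4. While some bin is empty, move into it a node from a bin that has at least two nodes.

The program has $n^{O(L)}$ set variables. Each round of Step 2 places a given unplaced node with probability $1/K$, so the number of rounds has expectation $O(K\log n)$ and a geometric tail.

The bins $b(j)$ and the rooms do not depend on the random draws, so we regard them as defined for all $j$. Let $\rho_i(j)$ be the room of bin $i$ after round $j$. These rooms add up to $q^j$. The largest room before round $j$ is therefore at least $p_j$, and no room becomes negative. Since all rooms tend to zero,

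$$\rho_i(j)=\sum_{l>j,\ b(l)=i}p_l .\tag{3}$$

A node that is unplaced after round $j$ is placed in round $l>j$ with probability $p_l/q^j$. By (3), it ends in bin $b(j)$ with probability

$$g_j=\rho_{b(j)}(j)/q^j .$$

We need an upper bound on geometric averages of the $g_j$. Squaring (3) and adding over the bins gives, for $r\ge0$,

$$\sum_i\rho_i(r)^2=\sum_{j>r}\left(p_j^2+2p_jq^jg_j\right).$$

Subtract the identity $\frac{q^{2r}}K=\frac{1+q}{K^2}\sum_{j>r}q^{2(j-1)}$ to get

$$\sum_i\rho_i(r)^2-\frac{q^{2r}}{K}=\frac{2q}{K}\,\Delta_r,\qquad\text{where }\ \Delta_r=\sum_{j>r}q^{2(j-1)}\Big(g_j-\frac1{2K}\Big).\tag{4}$$

The left side is non-negative by the Cauchy–Schwarz inequality, and it is zero for $r=0$. Thus $\Delta_r\ge0$ and $\Delta_0=0$. Let $0\le\theta\le q^2$ and $\mu=\theta/q^2$. Summation by parts yields

$$\sum_{j\ge1}\theta^{j-1}\Big(g_j-\frac1{2K}\Big)=\sum_{j\ge1}\mu^{j-1}(\Delta_{j-1}-\Delta_j)=\sum_{j\ge1}(\mu^j-\mu^{j-1})\Delta_j\le0 .\tag{5}$$

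Now fix a hyperedge $e$. Let $\nu=\max\{y_e+z_e,2\}$ and $\theta=1-\nu/K$, so that $0\le\theta\le q^2$. With probability at least $\theta^{j-1}y_e/K$, the set $C_j$ is the first to meet $e$ and it splits $e$. In that case some node of $e$ goes to $b(j)$, and a fixed node of $e\setminus C_j$ goes to another bin with probability $1-g_j$. By (5),

$$\Pr[e\text{ is cut after Step 2}]\ \ge\ \frac{y_e}{K}\sum_{j\ge1}\theta^{j-1}(1-g_j)\ \ge\ \frac{y_e}{\nu}\Big(1-\frac1{2K}\Big).\tag{6}$$

If $\nu=2$, then $y_e/\nu\ge\xi_e$ by (2). Otherwise $y_e/\nu=1-z_e/\nu\ge1-z_e\ge\xi_e$.

Step 3 merges two given bins with probability $\frac{2(K-k)}{K(K-1)}\le\frac\varepsilon k$, and Step 4 keeps every cut hyperedge cut. So the output cuts $e$ with probability at least $\xi_e(1-\frac1{2k})(1-\frac\varepsilon k)$. Adding over the hyperedges proves our first result.

**THEOREM 1.** *For every $0<\varepsilon\le1$, max $k$-cut on hypergraphs has a randomized algorithm with expected approximation ratio at least $1-\frac{1/2+\varepsilon}{k}$ and expected running time $n^{O(n/(\varepsilon k))}$.*

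## 3 MAX K-CUT PROBLEM WITH PARTS OF BOUNDED SIZE

We prove lower bounds through a problem that we call $\mathrm{Gap}(\lambda)$. Its input is an integer $k$ and a weighted graph with $n=sk$ nodes, and the task is to distinguish two cases.

- **Yes:** the nodes can be divided into $k$ independent sets of size $s$.
- **No:** every partition into at most $k$ parts leaves at least a $\lambda/k$ fraction of the total weight uncut.

A max $k$-cut algorithm whose loss factor is a constant smaller than $\lambda$ solves $\mathrm{Gap}(\lambda)$. If the algorithm is randomized, it does so with one-sided error, by Markov's inequality.

Our reductions start from label cover. A *game* has a set $U$ of variables, finite sets $\Sigma$ and $\Lambda$, and a collection of tests. Each test $\tau$ has a set $N(\tau)$ of exactly $t$ variables and a map $\pi_{u\tau}:\Sigma\to\Lambda$ for each $u\in N(\tau)$. Every variable occurs in the same number $d$ of tests.

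Under a labelling $\sigma:U\to\Sigma$, variables $u,u'\in N(\tau)$ *agree* at $\tau$ if $\pi_{u\tau}(\sigma(u))=\pi_{u'\tau}(\sigma(u'))$. The game is *satisfiable* if some labelling makes all the variables of every test agree. It is *$\delta$-sound* if, under every labelling, at most a $\delta$ fraction of the tests have two distinct variables that agree. For all fixed $t\ge2$ and $\delta>0$, the following are known.

**(A)** It is NP-hard to distinguish satisfiable games from $\delta$-sound games, with $d$, $|\Sigma|$ and $|\Lambda|$ constants determined by $t$ and $\delta$ (Raz, 1998; Feige, 1998; Moshkovitz, 2015).

**(B)** Under randomized Gap-ETH, for no function $f$ can the two cases be distinguished in time $f(|U|)\,I^{o(|U|)}$, where $I$ is the size of the game (Manurangsi, 2020, Theorem 9).

To obtain this form of (A), repeat the clause–variable game for 3SAT-5 in parallel until its value is at most $\delta/t^2$ and its tests have at least $t$ variables. Then replace each test by one test for every $t$-subset of its variables, and take a union bound over pairs.

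**Construction.** Fix $0<\beta<\frac1{10}$ and let $c_0=\ln(1/\beta)$. Choose $t\ge2$ so that $(1-1/t)^{tc}\ge e^{-c}-\beta/3$ for all $0\le c\le c_0$. Put $R=3tc_0/\beta$ and $\delta=\beta/(3R^2)$, and take a game from (A). Define the constants

$$D=t|\Sigma|,\qquad A=D^2(D+3)/\beta,\qquad B=\lceil 2DA^2/\beta\rceil .$$

Write $[B]=\{1,\dots,B\}$. The nodes of our graph are the triples $(\tau,\varphi,h)$, where $\tau$ is a test, $\varphi:\Lambda\to N(\tau)$ and $h:N(\tau)\times\Sigma\to[B]$. For $u\in U$, $a\in\Sigma$ and $b\in[B]$, define the *block*

$$Q(u,a,b)=\{(\tau,\varphi,h)\mid u\in N(\tau),\ \varphi(\pi_{u\tau}(a))=u,\ h(u,a)=b\}.$$

Two distinct nodes are joined by an edge of weight $1$ unless some block contains both.

Every block has the same constant size $s=d\,t^{|\Lambda|-1}B^{D-1}\ge B$. With $k=B|U|$, the graph has $n=sk$ nodes. Each node lies in at most $D$ blocks. Two different blocks share at most $s/B$ nodes, since they are either disjoint or constrain different values of $h$.

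If $\sigma$ satisfies the game, the $k$ blocks $Q(u,\sigma(u),b)$ partition the nodes, so we have a Yes instance. From now on let the game be $\delta$-sound.

**Coverage.** We claim that for every $r$,

$$\text{any } r \text{ blocks cover at most } (1-e^{-r/k}+\beta)\,n \text{ nodes.}\tag{7}$$

Let $c=r/k$. We may assume $c\le c_0$, as otherwise (7) is trivial. Form random lists $L_u\subseteq\Sigma$ by including each $a$ independently, with probability equal to the fraction of $b\in[B]$ for which $Q(u,a,b)$ is among the $r$ blocks.

The values of a uniformly random $h$ are independent. So the fraction of uncovered nodes equals the probability, over the lists and uniform $\tau$ and $\varphi$, that $\varphi(\pi_{u\tau}(a))\ne u$ for all $u\in N(\tau)$ and $a\in L_u$.

Let $\ell_\tau=\sum_{u\in N(\tau)}|L_u|$. Its expectation is $tc$. Call $\tau$ *clean* if the sets $\pi_{u\tau}(L_u)$, $u\in N(\tau)$, are pairwise disjoint. For a clean test, the probability over $\varphi$ of the above event is at least $(1-1/t)^{\ell_\tau}$.

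For fixed lists, label each variable by a random element of its list, or arbitrarily if the list is empty. An unclean test with $\ell_\tau\le R$ then has two agreeing variables with probability at least $R^{-2}$. Such tests therefore form at most a $\delta R^2$ fraction of all tests. By the inequalities of Jensen and Markov, the uncovered fraction is at least

$$(1-1/t)^{tc}-\frac{tc}{R}-\delta R^2\ \ge\ e^{-c}-\beta ,$$

which proves (7).

Next, consider pairwise disjoint sets $P_Q\subseteq Q$, one for each block $Q$. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the numbers $|P_Q|/s$, followed by zeros, and let $\zeta_j=\int_{j-1}^je^{-x/k}dx$. By (7), $\sum_{j\le r}(\alpha_j-\zeta_j)\le\beta k$ for all $r$. Since $\alpha_1\le1$, summation by parts gives

$$\sum_j\alpha_j^2\le\sum_j\alpha_j\zeta_j+\beta k\le\frac12\sum_j\alpha_j^2+\frac12\sum_j\zeta_j^2+\beta k .$$

As $\sum_j\zeta_j^2\le\int_0^\infty e^{-2x/k}dx=k/2$, it follows that

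$$\sum_Q|P_Q|^2\le\Big(\frac12+2\beta\Big)ns .\tag{8}$$

**Counting uncut edges.** Take any partition into $k$ parts, some possibly empty. A part is *small* if it has at most $(D+3)s$ nodes. Let $X$ be the number of ordered pairs of distinct nodes that share both a small part and a block.

A block is *heavy* for a small part $S$ if it contains more than $\beta s/D$ nodes of $S$. Since $\sum_Q|Q\cap S|\le D|S|$, at most $A$ blocks are heavy for $S$. We count the pairs in three groups.

- At most $n\cdot D\cdot\beta s/D=\beta ns$ pairs share a block that is not heavy for their part.
- At most $kA^2s/B$ nodes lie in two blocks that are heavy for their part. Each belongs to at most $2Ds$ pairs, which makes at most $\beta ns$ pairs.
- Let $P_Q$ consist of the nodes in small parts whose only heavy block is $Q$. These sets are disjoint, and every remaining pair lies inside one of them.

By (8), $X\le(\frac12+4\beta)ns$.

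In a part that is not small, every node has at least $2s$ neighbours. A small part $S$ contains $|S|^2-|S|\ge2s|S|-s^2-|S|$ ordered pairs of distinct nodes. Since $s\ge1/\beta$, twice the number of uncut edges is at least

$$2sn-ks^2-n-X\ \ge\ \Big(\frac12-5\beta\Big)ns .\tag{9}$$

Twice the number of all edges is at most $n^2$, so the uncut fraction is at least $(\frac12-5\beta)/k$.

**THEOREM 2.** *For every $0<\lambda<\frac12$ there is an integer $s$ such that $\mathrm{Gap}(\lambda)$ is NP-hard on unweighted graphs with $n=sk$ nodes. Hence, unless $NP=RP$, the constant $\frac12$ in Theorem 1 cannot be lowered.*

## 4 MAX K-CUT PROBLEM WITH PARTS OF UNBOUNDED SIZE

We now show that an exponent linear in $s$ is needed for any loss factor below $1$. Fix an integer $J\ge5$ and put

$$t=J^3,\qquad m=12J^{12},\qquad\delta=\tfrac12J^{-12},\qquad M=tm .$$

Take a game with these values of $t$ and $\delta$. Let $Z=5(m|\Sigma|)^4$, and let $k$ be any integer with $k\ge k_0=Z^4$.

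Number the elements of $[m]\times\Sigma$ by $z=1,\dots,m|\Sigma|$, and define $\psi:[m]\times\Sigma\to\mathbb Z_k$ by

$$\psi(z)=z+Zz^2+Z^2z^3+Z^3z^4 .$$

A sum of four values of $\psi$ is smaller than $k$, and its digits in base $Z$ are the first four power sums of the arguments. By Newton's identities, *such a sum determines its four arguments up to order*.

**Construction.** The nodes are the triples $(u,c,x)\in U\times[m]\times\mathbb Z_k$, so $s=m|U|$. The $k$ nodes with a given $(u,c)$ form a *fibre*. Each test $\tau$ defines a weighted graph $G_\tau$ on the $M$ fibres with $u\in N(\tau)$, whose edges are as follows.

- Two nodes of the same fibre are joined by an edge of weight $2M/J$.
- Nodes $(u,c,x)$ and $(u',c',x')$ with $u\ne u'$ are joined by an edge of weight $1$, unless the pair is *exempt*. It is exempt if there are labels $a,a'$ with

$$\pi_{u\tau}(a)=\pi_{u'\tau}(a')\quad\text{and}\quad x-\psi(c,a)=x'-\psi(c',a').\tag{10}$$

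Let $G$ be the sum of the graphs $G_\tau$, and let $W$ be its total weight. Twice the weight of each $G_\tau$ is at most $M^2k^2(1+2/J)$.

If $\sigma$ satisfies the game, then for each $i\in\mathbb Z_k$ the nodes $(u,c,i+\psi(c,\sigma(u)))$ form an independent set of size $s$. These sets partition the nodes. From now on let the game be $\delta$-sound.

**Transversals.** A *transversal* consists of one node $(u,c,x(u,c))$ from each fibre. We claim that, on average over $\tau$,

$$\text{a transversal contains at most } M^2/J^3 \text{ ordered pairs that are exempt in } G_\tau.\tag{11}$$

To prove this we turn the transversal into a random labelling. Each variable $u$ independently draws two uniform indices $c_1,c_2\in[m]$. If $c_1\ne c_2$, we say that a label $a$ is *suggested* for $u$ when

$$x(u,c_1)-x(u,c_2)=\psi(c_1,a)-\psi(c_2,a_2)-\psi(c_3,a_3)+\psi(c_3,a_4)\tag{12}$$

for some index $c_3\ne c_1$ and some labels $a_2,a_3,a_4$.

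At most one label is suggested. Indeed, equating two expressions of the form (12) and moving the negative terms across gives two equal sums of four values of $\psi$. Each sum has exactly one argument with index $c_1$, so these two arguments coincide. Give $u$ its suggested label if it has one, and an arbitrary label otherwise.

Fix a test $\tau$ and distinct $u,u'\in N(\tau)$. Let $p$ be the fraction of pairs $(c,c')$ for which the chosen nodes of the fibres $(u,c)$ and $(u',c')$ are exempt. Let $c_1',c_2'$ be the indices drawn by $u'$. Two applications of the Cauchy–Schwarz inequality show that all four pairs $(c_i,c_j')$ are exempt with probability at least $p^4$. With probability at least $p^4-6/m$, the four indices are also distinct.

In that event, let $a,a'$ witness (10) for $(c_1,c_1')$. Subtracting the equation for $(c_2,c_1')$ gives (12) with $c_3=c_1'$, so $u$ receives label $a$. In the same way, the pair $(c_1,c_2')$ shows that $u'$ receives label $a'$. Thus $u$ and $u'$ agree at $\tau$. Averaging over $\tau,u,u'$ and using soundness,

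$$(\mathbb E\,p)^4\le\mathbb E\,p^4\le\delta+6/m=J^{-12},$$

which proves (11).

**Arbitrary sets.** Let $S_1,\dots,S_k$ be disjoint sets that together contain a fraction $\phi$ of the nodes. We allow $\phi<1$ for use in Section 5. A node of $S_i$ is *crowded* if $S_i$ has more than $J$ nodes of its fibre. Let $S_i'$ be the set of uncrowded nodes of $S_i$, and let $n_{i\tau}$ be the number of them in $G_\tau$.

Draw a transversal by choosing, independently in each fibre that meets $S_i'$, a uniform node of $S_i'$. Choose arbitrary nodes in the other fibres. Each exempt pair of $S_i'$ is chosen with probability at least $J^{-2}$. By (11), $S_i'$ has at most $M^2/J$ ordered exempt pairs on average over $\tau$.

Also, at most $t(Jm)^2=M^2/J$ ordered pairs of nodes of $S_i'$ in $G_\tau$ have the same variable, including pairs of equal nodes. Every pair of neither kind is an edge of weight $1$, and the total number of ordered pairs is

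$$n_{i\tau}^2\ge2\phi Mn_{i\tau}-\phi^2M^2 .$$

A crowded node of $G_\tau$ has weight at least $2M\ge2\phi M$ to the other nodes of its fibre in its own set. Since all variables occur in equally many tests, $G_\tau$ contains on average $\phi Mk$ nodes of $S_1\cup\dots\cup S_k$. So twice the weight of $G_\tau$ inside the sets is, on average, at least

$$2\phi M\cdot\phi Mk-k\phi^2M^2-\frac{2kM^2}{J}=kM^2\Big(\phi^2-\frac2J\Big).$$

Comparing this with the total weight of $G_\tau$, we conclude that

$$\text{the weight of } G \text{ inside } S_1,\dots,S_k \text{ is at least } \Big(\phi^2-\frac4J\Big)\frac Wk .\tag{13}$$

Taking $\phi=1$ shows that $G$ is a No instance of $\mathrm{Gap}(1-4/J)$.

It remains to choose $k$. For games from (A), $k_0$ is a constant, and for all large games we can take $k=\lceil s^{\gamma/(1-\gamma)}\rceil$. For games from (B) we take $k=k_0$. Then $G$ has size polynomial in $I$, and $s$ is a constant multiple of $|U|$.

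**THEOREM 3.** *Let $0<\lambda<1$.*

*(a) For every fixed $0<\gamma<1$, $\mathrm{Gap}(\lambda)$ is NP-hard with $k=\Theta(n^\gamma)$.*

*(b) Under randomized Gap-ETH, for no function $f$ can $\mathrm{Gap}(\lambda)$ be solved in time $f(s)\,n^{o(s)}$, where $s=n/k$.*

**Corollary 1.** *Let $g$ be any computable, non-decreasing, unbounded function. Under randomized Gap-ETH, no polynomial time algorithm for max $k$-cut has a constant loss factor below $1$ on all graphs with $k\ge n/g(n)$.*

*Proof.* Start from (B), and take the least $k\ge k_0$ with $g(k)\ge s$. Then $k\ge n/g(n)$. The size of $G$ is at most a function of $|U|$ times a polynomial in $I$, so a polynomial time algorithm would contradict (B). □

## 5 MAX MULTIWAY CUT AND MAX STEINER K-CUT PROBLEMS

Theorem 1 relies on breaking the large parts of an optimum solution into small pieces. With terminals this is no longer harmless, since each piece must end up with some terminal. We use this to rule out every loss factor below $1$.

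Fix $0<\eta<\frac12$ and choose $J$ with $4/J\le\eta^2$. From a game in (A), build the graph $G$ of Section 4 with the constant number $k_0$ of parts. Let $n_0$ be its number of nodes.

For any $k\ge k_0/\eta^2$, add $k$ terminals. Leave the first $k_0$ terminals isolated. Join each of the others to every node of $G$ by an edge of weight $\omega/n_0$, where $\omega=2\eta W/k_0$. The total weight is

$$W+(k-k_0)\omega\le\Big(\frac{k_0}{2\eta}+k\Big)\omega\le(1+\eta)k\omega .\tag{14}$$

If the game is satisfiable, put the $k_0$ independent sets of $G$ with the isolated terminals. This cuts every edge.

If the game is $\delta$-sound, consider any feasible partition. Let $\phi$ be the fraction of the nodes of $G$ that are placed with isolated terminals. Every other node of $G$ leaves one terminal edge uncut. By (13), the uncut weight is at least

$$\big(\phi^2-\eta^2+2\eta(1-\phi)\big)\frac W{k_0}=\big((\phi-\eta)^2+2\eta(1-\eta)\big)\frac W{k_0}\ge(1-\eta)\omega .\tag{15}$$

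By (14) and (15), the uncut fraction is at least $(1-2\eta)/k$.

The reduction takes polynomial time both for $k=\lceil\gamma n_0/(1-\gamma)\rceil$ and for $k=\lceil n_0^{1/\gamma}\rceil$. Max multiway cut is the case of max Steiner $k$-cut with exactly $k$ terminals, so the bound applies to both problems.

**THEOREM 4.** *For all fixed $0<\lambda<1$ and $0<\gamma<1$, it is NP-hard to achieve ratio $1-\frac\lambda k$ for max multiway cut or max Steiner $k$-cut on weighted graphs. This holds with $k=(\gamma+o(1))n$, and also with $k\ge n-n^\gamma$.*

## 6 CAPACITATED MAX K-CUT PROBLEM AND MAX K-CUT PROBLEM WITH GIVEN SIZES OF PARTS

The Yes case of $\mathrm{Gap}(\lambda)$ has equal parts, and the No case covers all partitions. The lower bounds of Theorems 2 and 3 therefore apply to both problems of this section, with $s_i=s$ for all $i$. We now show that time $n^{O(s)}$ suffices for a loss factor below $1$.

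It is enough to treat given sizes. A capacitated instance can be padded with isolated nodes up to its total capacity. These nodes are removed at the end, and empty parts are then filled as in Step 4 of Algorithm Round. We may also assume $n\ge10^6s$, since otherwise exhaustive search takes time $n^{O(s)}$.

Use a variable $x_{i,C}\ge0$ for each part $i$ and each set $C$ of size $s_i$, and replace (1) by

$$\sum_Cx_{i,C}=1\quad(1\le i\le k),\qquad\sum_i\sum_{C\ni v}x_{i,C}=1\quad(v\in V).$$

Keep (2) and the objective, with $z_e$ and $y_e$ now also summed over $i$. This is again a relaxation.

**Algorithm** Round with Sizes$(H,w,s_1,\dots,s_k)$

**Input:** Hypergraph $H$, weights $w$, sizes that add up to $n$.

**Output:** A partition of $V$ with these sizes.

1. Solve the linear program. Independently for each $i$, let $C_i=C$ with probability $x_{i,C}/8$, and let $C_i=\emptyset$ with probability $7/8$.
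2. If $\sum_i|C_i|>0.13n$, return a uniformly random feasible partition.
3. Put each node of $\bigcup_iC_i$ in the first part $i$ whose set $C_i$ contains it.
4. Assign the other nodes to the vacant positions by a uniformly random bijection.

The sum in Step 2 has mean $n/8$ and variance at most $sn/8$. By Chebyshev's inequality, the algorithm stops there with probability at most $5000s/n\le0.005$. If it continues, Step 4 has at least $0.87n$ vacant positions.

Fix a hyperedge $e$ with at least two nodes. If no set $C_i$ meets $e$, let $Y=s$. Otherwise let $i$ be the first index for which $C_i$ meets $e$, and let $Y$ be the number of nodes of $C_i$ that lie in earlier sets. This is the number of vacant positions in part $i$.

Suppose that Step 4 is reached and no sampled set contains $e$. If no set meets $e$, then $e$ is uncut only if two fixed nodes of $e$ land in the same part. Otherwise $e$ is uncut only if a fixed node of $e\setminus C_i$ lands in part $i$. In both cases the probability is at most $Y/(0.87n)$. Therefore

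$$\Pr[e\text{ is uncut}]\le\frac{z_e}8+\frac{\mathbb E\,Y}{0.87n}+0.005\,\frac sn .\tag{16}$$

Given $i$ and $C_i$, each earlier set is conditioned only on missing $e$, an event of probability at least $7/8$. So a node of $C_i$ lies in an earlier set with probability at most $1/7$. By (2) and convexity, the probability that no set meets $e$ is at most

$$\exp(-y_e/8)\le\exp(-\xi_e/4)\le1-\xi_e+\xi_e\exp(-1/4).$$

Since $\frac17+\frac67\exp(-1/4)<0.8105$, we get $\mathbb E\,Y\le s(1-\xi_e+0.8105\,\xi_e)$. Substituting this and $z_e\le1-\xi_e$ in (16),

$$\Pr[e\text{ is uncut}]\le(1-\xi_e)\Big(\frac18+\frac{2s}n\Big)+\xi_e\Big(\frac{0.8105}{0.87}+0.005\Big)\frac sn\le1-\xi_e\Big(1-\frac{15s}{16n}\Big).\tag{17}$$

**THEOREM 5.** *Let $s=\max_is_i$. Capacitated max $k$-cut and max $k$-cut with given sizes of parts on hypergraphs have randomized algorithms with expected ratio at least $1-\frac{15s}{16n}$ and running time $n^{O(s)}$. Under randomized Gap-ETH, no constant loss factor below $1$ can be achieved for them in time $f(s)n^{o(s)}$. Every loss factor below $\frac12$ is NP-hard to achieve for some constant $s$.*

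We do not know whether loss factor $\frac12+\varepsilon$ can be achieved for these two problems in polynomial time for every constant $s$.
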